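# Backward stable simultaneous diagonalization by congruence is NP-hard for three matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Real symmetric matrices are called SDC if a single congruence transformation makes all of them diagonal. Two positive definite matrices are always SDC. He and Kressner treat larger, nearly SDC families by reducing them to a random pair, and the resulting backward error bound depends on the condition number of the transformation. We show that, unless P = NP, no efficient algorithm can avoid such a dependence, even for three matrices. For three positive semidefinite integer $n\times n$ matrices, it is NP-hard to distinguish limits of positive definite SDC families from families at distance at least $n^{-c}$ from every SDC family, where $c$ is an absolute constant. Consequently, it is NP-hard to attain backward error $\mathrm{poly}(n)\kappa^\alpha\epsilon^\beta$, for fixed $0\le\alpha<\beta$, on triples that are $\epsilon$-close to a positive definite SDC triple with condition number $\kappa$. The same method shows that rank and border rank are NP-hard for tensors with three slices, over $\mathbb R$ and over $\mathbb C$. Over $\mathbb R$, the slices can be taken symmetric positive definite.

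## 1 Introduction

Let $\mathcal A=(A_1,\dots,A_d)$ be real symmetric $n\times n$ matrices. The family is *simultaneously diagonalizable by congruence* (SDC) if $A_k=VD_kV^T$ for one invertible $V$ and diagonal $D_k$. In applications such as blind source separation, one observes a family $\tilde{\mathcal A}$ at some small distance $\epsilon$ from an SDC family. A solver returns $V,D_1,\dots,D_d$, and its *backward error* is
$$
\Big(\sum_k\|\tilde A_k-VD_kV^T\|_F^2\Big)^{1/2}. \tag{1.1}
$$
The infimum of (1.1) is at most $\epsilon$. We call a solver backward stable if it attains $\mathrm{poly}(n,d)\,\epsilon$.

The RSDC algorithm of He and Kressner [1] obtains $X=V^{-T}$ from two random linear combinations of the family. For regular families, they prove that the off-diagonal part of $X^T\tilde A_kX$, divided by $\|X\|_2^2$, is at most $\mathrm{poly}(n,d)\,\epsilon$ to first order and with high probability. Converting this into a bound on (1.1) costs a factor $\kappa(X)^2$. Pencil-based methods are also known to have forward stability problems [4]. One may therefore hope that a better algorithm removes the condition number.

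For a positive definite pair there is no difficulty, because the input itself is SDC. Wang and Jiang [3] study the limiting case $\epsilon\to0$ and call a limit of SDC families *almost SDC* (ASDC). They prove that every singular pair is ASDC. They also prove that a pair or triple with invertible $A_1$ is ASDC exactly when the matrices $A_1^{-1}A_k$ commute and have real eigenvalues. These conditions can be tested in polynomial time. Singular triples are the first case that their characterization does not cover.

We prove that this case is NP-hard, with an inverse polynomial gap (Theorem 8). It follows that backward stability is NP-hard to achieve for three positive definite matrices (Corollary 10). The hardness persists if the solver may lose a factor $\kappa^{\alpha}$ with $\alpha<1$ and may take time polynomial in $\kappa$ and $1/\epsilon$. In the worst case, a polynomial dependence on the condition number thus belongs to the problem and not only to the use of a pencil. By the results just recalled, three is the smallest number of matrices for which these hardness statements can hold, unless P = NP.

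### 1.1 Connection with CP decomposition and border rank

Regard a family as the slices of a tensor. Tensor rank is NP-hard [5, 6, 7], but these reductions use an unbounded number of slices. For two slices, the rank can be read off the Kronecker canonical form [8]. The complexity of border rank is recorded as unknown in [9].

We show that rank and border rank are both NP-hard for three slices. Over $\mathbb R$ this includes the partially symmetric CP decomposition considered in [1] (Corollary 9). A second reduction, with nonsymmetric slices, also covers $\mathbb C$ (Theorem 12). We are not aware of a published hardness result for three slices.

### 1.2 Commuting extensions and factor analysis

Our starting point is Strassen's commutator bound [10]. We use it in the language of commuting extensions, whose block identities appear in [11, 12]. For recent work on commutativity and border rank, see [13].

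We construct triples for which any decomposition attaining Strassen's bound yields a low-rank completion of a matrix with unknown diagonal blocks. This is the algebraic problem behind factor analysis. Its general form is known to be hard [14], but we need instances with rank exactly half the size and with control over unbounded approximate solutions.

Our instances are assembled from a $6\times6$ pattern with two solutions, a phenomenon that goes back to Wilson and Worcester [15]. The choices between the two solutions encode an orientation of a graph with AND and OR vertices, as in the constraint logic of Hearn and Demaine [16]. An orientation that violates a constraint produces nonreal eigenvalues.

### 1.3 Organization

Section 2 associates a triple with a completion problem. Section 3 treats exact completions and encodes Boolean formulas. Section 4 recovers a completion from an approximate decomposition. Section 5 contains the hardness results.

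## 2 Preliminaries

Tuples of matrices carry the norm $\|\mathcal A\|=(\sum_k\|A_k\|_F^2)^{1/2}$. We call a family *positive definite* (PD) if all its members are symmetric positive definite, which implies the PD property used in [1]. For such a family, set
$$
\kappa(\mathcal A):=\kappa(A_1+\dots+A_d)^{1/2}.
$$
If $\mathcal A$ is SDC, this is the condition number of any diagonalizer normalized by $X^T(\sum_kA_k)X=I$; compare [1, Section 4.4].

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$. A triple $(M_0,M_1,M_2)$ of $m\times m$ matrices has *rank* at most $n$ over $\mathbb K$ if $M_k=UD_kV$ with $U\in\mathbb K^{m\times n}$, $V\in\mathbb K^{n\times m}$ and diagonal $D_k$. The *partially symmetric rank* requires $V=U^T$. Allowing limits of such triples defines the corresponding *border ranks*.

**Lemma 1** (Strassen [10])**.** *Let $M_k=UD_kV$ as above, with $M_0$ and $D_0$ invertible. Then $M_0^{-1}M_1$ and $M_0^{-1}M_2$ are the leading blocks of two commuting $n\times n$ matrices that are diagonalizable over $\mathbb K$.*

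*Proof.* The matrix $U'=M_0^{-1}UD_0$ satisfies $U'V=I$. Appending a basis of $\ker U'$ to the columns of $V$ gives an invertible $Y$ whose inverse begins with the rows of $U'$. Take $Y^{-1}D_0^{-1}D_kY$ for $k=1,2$. ∎

Let $F\in\mathbb R^{2s\times 2s}$, and partition its index set into *classes* $c$ with coordinate projectors $\Pi_c$. A matrix is *block diagonal* if it commutes with every $\Pi_c$.

**Definition 2.** A *completion* of $F$ is a matrix $H$ of rank at most $s$ such that $H-F$ is block diagonal.

Choose distinct integers $t_c$ and a real diagonal matrix $\Delta$, and set
$$
T=\sum_ct_c\Pi_c,\qquad G=\Delta-F,\qquad \Omega=TF-FT=GT-TG .
$$
We always assume that $G$ and $\Omega$ are invertible. The associated triple of size $4s$ is $\mathcal C=(I,C_1,C_2)$, where
$$
C_1=\begin{bmatrix}0&G\\ I&0\end{bmatrix},\quad
C_2=\begin{bmatrix}0&TG\\ T&0\end{bmatrix},\quad
C_1C_2-C_2C_1=\begin{bmatrix}\Omega&0\\0&0\end{bmatrix}. \tag{2.1}
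$$
From now on $n=5s$, which is Strassen's lower bound for the rank of $\mathcal C$.

Let $\nu\ge n$ bound the spectral norms of $F,G,G^{-1},T,\Omega^{-1}$. We write $\mathcal O(\delta)$ for a quantity of norm at most $\nu^{C}\delta$. We say that $\epsilon$ is *small* if $0<\epsilon\le\nu^{-C}$. In both cases, $C$ is a sufficiently large absolute constant.

## 3 Exact completions

### 3.1 From a completion to a decomposition

**Lemma 3.** *Let $H$ be a real completion of $F$, and let $D=G+H$.*

1. *If $D$ is diagonalizable with positive eigenvalues, then $\mathcal C$ has real rank at most $n$.*
2. *If $G$ is symmetric positive definite and $H=pp^T$ with $p\in\mathbb R^{2s\times s}$, then the following triple is SDC:*
$$
S_0=\begin{bmatrix}I&0&0\\0&G&0\\0&0&I_s\end{bmatrix},\quad
S_1=\begin{bmatrix}0&G&p\\ G&0&0\\ p^T&0&0\end{bmatrix},\quad
S_2=\begin{bmatrix}0&TG&Tp\\ GT&0&0\\ p^TT&0&0\end{bmatrix}.
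$$

*Proof.* The matrix $D=\Delta+(H-F)$ is block diagonal, so it commutes with $T$.

(1) Factor $H=pq$ with inner dimension $s$. Put $L=[G,\ p]$ and $L'=\begin{bmatrix}I\\ q\end{bmatrix}$, so that $LL'=D$. The matrices
$$
\begin{bmatrix}0&L\\ L'&0\end{bmatrix},\qquad \begin{bmatrix}0&TL\\ L'T&0\end{bmatrix}
$$
have leading blocks $C_1,C_2$. A common eigenvector $u$ of $D$ and $T$, with $Du=\lambda u$, yields their common eigenvectors $(\pm\sqrt\lambda\,u,\ L'u)$. Together with $0\oplus\ker L$, these span $\mathbb R^n$. Diagonalizing the two matrices and taking leading blocks gives the decomposition.

(2) We have
$$
S_1S_0^{-1}S_2=DT\oplus\big([G,\ p]^T\,T\,[G,\ p]\big),
$$
which is symmetric. Hence the symmetric matrices $S_0^{-1/2}S_kS_0^{-1/2}$ commute. ∎

### 3.2 A pattern with two solutions

Define
$$
\Gamma=\begin{bmatrix}0&-1&1&0\\-1&0&0&1\\1&0&0&1\\0&1&1&0\end{bmatrix},\quad
K=[k_1,k_2]=\begin{bmatrix}1&0\\0&1\\1&1\\1&1\end{bmatrix},\quad
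[v_1,v_2]=\begin{bmatrix}1&1\\-1&-1\\0&1\\-1&0\end{bmatrix}.
$$
Direct multiplication shows that
$$
k_ik_i^T+v_iv_i^T-\Gamma\quad\text{is diagonal for } i=1,2. \tag{3.1}
$$
On $\mathbb R^4\times\mathbb R^2$, with coordinates $(x,\xi)$, consider the six alternating forms
$$
\omega_a=x_a\wedge(\Gamma x+K\xi)_a\quad(a=1,\dots,4),\qquad
\omega_{4+i}=\xi_i\wedge k_i^Tx\quad(i=1,2).
$$
We also need the three-dimensional subspaces
$$
\mathcal N_i=\{(x,\xi):\ v_i^Tx=0,\ \ \xi=-(k_i^Tx)e_i\},\qquad i=1,2.
$$

**Lemma 4.** *The form $\omega_*=\omega_1+\omega_3+\omega_4$ is nondegenerate. The three-dimensional subspaces on which all six forms vanish are exactly $\mathcal N_1$ and $\mathcal N_2$.*

*Proof.* Modulo $x_1,x_3,x_4$, the second factors of $\omega_1,\omega_3,\omega_4$ are $\xi_1-x_2$, $\xi_1+\xi_2$ and $\xi_1+\xi_2+x_2$. These are independent, which proves the first claim.

Suppose that all six forms vanish on $\mathcal N$, where $\dim\mathcal N=3$. Since $\omega_{4+i}$ vanishes, there are $(z_i,y_i)\ne(0,0)$ such that $\varphi_i=z_i\xi_i+y_ik_i^Tx$ annihilates $\mathcal N$. Complete $\varphi_1,\varphi_2$ to a basis $\varphi_1,\varphi_2,\varphi_3$ of the annihilator. Every $\omega_a$ lies in the exterior ideal generated by this basis, so
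$$
\omega_a\wedge\omega_b\wedge\varphi_1\wedge\varphi_2=0. \tag{3.2}
$$

The left side is bilinear in $(z_1,y_1)$ and $(z_2,y_2)$, so it is determined by its values at $z_1=z_2=1$. There its coefficient is $\pm(r_{ac}r_{bd}-r_{ad}r_{bc})$, where $\{a,b,c,d\}=\{1,2,3,4\}$ and $r=\Gamma-K\operatorname{diag}(y)K^T$. Explicitly,
$$
r_{12}=-1,\quad r_{13}=1-y_1,\quad r_{14}=-y_1,\quad r_{23}=-y_2,\quad r_{24}=1-y_2,\quad r_{34}=1-y_1-y_2 .
$$
Thus (3.2) for $(a,b)=(1,2)$ and $(1,3)$ gives
$$
z_1z_2-y_1z_2-z_1y_2=0,\qquad y_1y_2=0 .
$$
It follows that $z_1z_2\neq0$. After rescaling, $z_1=z_2=1$ and $y=e_i$ for some $i\in\{1,2\}$.

Therefore $\mathcal N=\{w^Tx=0,\ \xi=-(k_i^Tx)e_i\}$ for some $w\ne0$. By (3.1), the form $\omega_a$ restricts to $(v_i)_a\,x_a\wedge v_i^Tx$ for $a\le4$. It vanishes on $\mathcal N$ if and only if $(v_i)_a\,w\wedge e_a\wedge v_i=0$. Since $v_i$ has three nonzero entries, this holds for all $a$ exactly when $w$ is parallel to $v_i$. ∎

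### 3.3 Encoding a formula

Satisfiability remains NP-complete when each clause has three literals and each literal occurs exactly twice [17]. Given such a formula, form a cubic graph with one vertex for each literal and one for each clause. Join each literal to its negation and to the clauses containing it. Call an orientation *admissible* if

- each clause vertex receives at least one edge, and
- each literal vertex receives the edge from its negation or both of its other edges.

An admissible orientation exists if and only if the formula is satisfiable. Given a satisfying assignment, direct the edge between opposite literals to the true one, and direct a clause edge away from its literal exactly when that literal is true. Conversely, declare a literal true if it receives the edge from its negation. Any literal that sends an edge to a clause is then true.

At each vertex, number the edge ends $0,1,2$. At a literal vertex, end $0$ belongs to the edge from its negation. Attach to the vertex $v$ the matrix
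$$
Z_v=\begin{bmatrix}z&1&1\\1&1&0\\1&0&1\end{bmatrix},\qquad
z=\tfrac54\ \text{ for literals},\qquad z=\tfrac74\ \text{ for clauses}.
$$
Let $y\in\{0,1\}^3$ mark the incoming edges. The Schur complement of the trailing $2\times2$ block of $Z_v+\operatorname{diag}(y)$ is
$$
z+y_0-\frac1{1+y_1}-\frac1{1+y_2}.
$$
It is never zero, and it is positive exactly when the condition at $v$ holds.

Let $e$ be the number of edges and put $s=3e$. Each edge $j$ receives four *private* indices, with coordinates $x^{(j)}$. It also receives two *port* indices, one for each end, with coordinates $\xi^{(j)}$. Every private index is a class by itself, and the three ports at a vertex form a class. Let $Z$ be the direct sum of the $Z_v$, acting on the ports. With $\mathbf K=I_e\otimes K$ and $\boldsymbol\Gamma=I_e\otimes\Gamma$, define
$$
F=\begin{bmatrix}\boldsymbol\Gamma+\mathbf KZ\mathbf K^T&\mathbf K\\ \mathbf K^T&0\end{bmatrix},\qquad
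\Delta=\begin{bmatrix}64I&0\\0&\frac18I\end{bmatrix}. \tag{3.3}
$$
We have $\|\Gamma\|_2\le2$, $\|K\|_2^2=5$ and $\|Z\|_2\le4$. The Schur complement of the port block of $G=\Delta-F$ is therefore at least $(64-22-40)I$. Hence $G$ is positive definite, and $F,G,G^{-1}$ are bounded by absolute constants.

Describe an orientation by $\sigma\in\{1,2\}^e$, where edge $j$ points to its end $\sigma_j$. Let $y^\sigma$ be the indicator vector of these ports. The matrix $Z_\sigma=Z+\operatorname{diag}(y^\sigma)$ is invertible, and we set
$$
H_\sigma=\begin{bmatrix}\mathbf KZ_\sigma\\ I\end{bmatrix}Z_\sigma^{-1}\begin{bmatrix}\mathbf KZ_\sigma\\ I\end{bmatrix}^T
+\begin{bmatrix}\bigoplus_jv_{\sigma_j}v_{\sigma_j}^T&0\\0&0\end{bmatrix}. \tag{3.4}
$$

**Lemma 5.** *Every $H_\sigma$ is a completion of $F$ of rank $s$, with spectral norm bounded by an absolute constant. If $\sigma$ is admissible, then $H_\sigma$ is positive semidefinite. Otherwise, $\lambda_{\min}(G+H_\sigma)\le-3/40$.*

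*Proof.* The two terms of (3.4) have independent ranges, of dimensions $2e$ and $e$. By (3.1), $H_\sigma-F$ is block diagonal. The norm bound holds because $Z_\sigma$ is a direct sum of invertible matrices from a fixed finite set.

If $\sigma$ is admissible, $Z_\sigma$ is positive definite. Otherwise, $Z_\sigma$ has an eigenvalue in $[-5,0)$. The port block $\frac18I+Z_\sigma^{-1}$ of $G+H_\sigma$ then has an eigenvalue at most $\frac18-\frac15$. ∎

For each class $c$, consider the alternating form
$$
\psi_c(u,u')=u^T(\Pi_cF-F\Pi_c)u',\qquad\text{that is,}\qquad \psi_c=\sum_{a\in c}u_a\wedge(Fu)_a .
$$
The coupling $Z$ disappears from these forms in the *sheared coordinates*
$$
(x,\tilde\xi),\qquad\tilde\xi=\xi+Z\mathbf K^Tx.
$$
Indeed, $Fu=(\boldsymbol\Gamma x+\mathbf K\tilde\xi,\ \mathbf K^Tx)$. Since $Z_v$ is symmetric, replacing $\xi$ by $\tilde\xi$ does not change $\sum_{a\in v}\xi_a\wedge(\mathbf K^Tx)_a$. In these coordinates, we obtain the following facts.

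- **(S1)** The four private forms of edge $j$ are $\omega_1,\dots,\omega_4$, acting on $(x^{(j)},\tilde\xi^{(j)})$.
- **(S2)** The form of a vertex is a sum of three forms of type $\omega_5$ or $\omega_6$, one on each incident edge.
- **(S3)** $\ker H_\sigma=\bigoplus_j\mathcal N_{\sigma_j}$, by (3.4).

The shear and its inverse are bounded by absolute constants.

It remains to choose $T$. Let $T_0$ assign distinct integers in $[1,2s]$ to the classes, and let $\Pi_*$ project onto the private indices $1,3,4$ of all edges. By (S1) and Lemma 4, the inverse of $\Pi_*F-F\Pi_*$ is bounded by an absolute constant. For a sufficiently large absolute integer $c_0$, the choice
$$
T=T_0+c_0s\,\Pi_*
$$
has distinct class values and gives $\|\Omega^{-1}\|_2\le1$. For this construction, $\nu$ can therefore be taken to be a constant multiple of $n$.

## 4 Robust recovery of a completion

### 4.1 A structural result

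The next theorem applies to any data as in Section 2. The approximating triple need not be symmetric, and the terms of its decomposition may be arbitrarily large.

**Theorem 6** (Structural result)**.** *Let $\epsilon$ be small. Suppose that a triple of rank at most $n$ over $\mathbb K$ lies within $\epsilon$ of $\mathcal C$. Then there is $H\in\mathbb K^{2s\times2s}$ of rank $s$ with the following properties.*

1. *$H=F+N+\mathcal O(\epsilon)$ for some block diagonal $N$.*
2. *Suppose that $\mathbb K=\mathbb R$. If $D$ is real symmetric, $\|D\|_2\le\nu$, and $\|G+H-D\|_2\le\delta$ with $\epsilon\le\delta\le1$, then $\lambda_{\min}(D)\ge-\mathcal O(\delta^{1/2})$.*

*Proof.* After an arbitrarily small change of the decomposition, Lemma 1 applies. It gives commuting matrices
$$
E_k=\begin{bmatrix}\tilde C_k&P_k\\ Q_k&R_k\end{bmatrix},\qquad \tilde C_k=C_k+\mathcal O(\epsilon),\qquad k=1,2,
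$$
with spectra in $\mathbb K$. Their commutation implies
$$
\begin{aligned}
\tilde C_1\tilde C_2-\tilde C_2\tilde C_1&=P_2Q_1-P_1Q_2, &&(4.1)\\
\tilde C_1P_2-\tilde C_2P_1&=P_2R_1-P_1R_2, &&(4.2)\\
Q_1\tilde C_2-Q_2\tilde C_1&=R_2Q_1-R_1Q_2. &&(4.3)
\end{aligned}
$$
Partition $P_k=\begin{bmatrix}p_k\\ p_k'\end{bmatrix}$ and $Q_k=[q_k,\ q_k']$ as in (2.1). The leading block of (4.1) is
$$
\tilde\Omega:=[p_2,\ -p_1]\begin{bmatrix}q_1\\ q_2\end{bmatrix}=\Omega+\mathcal O(\epsilon). \tag{4.4}
$$
Both factors are square, so both are invertible. The off-diagonal blocks of (4.1) are $\mathcal O(\epsilon)$. Multiplying them by $\tilde\Omega^{-1}$ gives matrices $\Phi,\Psi=\mathcal O(\epsilon)$ such that
$$
p_k'=\Phi p_k,\qquad q_k'=q_k\Psi\qquad(k=1,2).
$$

Multiply (4.2) on the left by $[-\Phi,\ I]$, and (4.3) on the right by $\begin{bmatrix}-\Psi\\ I\end{bmatrix}$. The right sides vanish, and we obtain
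$$
(I+\mathcal O(\epsilon))\,p_2=(T+\mathcal O(\epsilon))\,p_1,\qquad
q_1(TG+\mathcal O(\epsilon))=q_2(G+\mathcal O(\epsilon)).
$$
Thus $p_2=T'p_1$ and $q_2=q_1T''$, where $T',T''=T+\mathcal O(\epsilon)$. The matrix $H_0=p_1q_1$ has rank $s$, and (4.4) becomes
$$
T'H_0-H_0T''=\tilde\Omega .
$$

Let $\Pi_c'$ be the spectral projector of $T'$ for the disc $|z-t_c|<1/2$. The contour integral formula gives $\Pi_c'=\Pi_c+\mathcal O(\epsilon)$. Hence $Y_1=\sum_c\Pi_c'\Pi_c=I+\mathcal O(\epsilon)$, and $Y_1^{-1}T'Y_1$ is block diagonal. Define $Y_2$ from $T''$ in the same way, and set $H=Y_1^{-1}H_0Y_2$. For distinct classes $c,c'$,
$$
(t_cI+\mathcal O(\epsilon))H_{cc'}-H_{cc'}(t_{c'}I+\mathcal O(\epsilon))=(t_c-t_{c'})F_{cc'}+\mathcal O(\epsilon).
$$
Since $|t_c-t_{c'}|\ge1$, this gives $H_{cc'}=F_{cc'}+\mathcal O(\epsilon)$ and proves (1).

Under the assumptions of (2), $H=\mathcal O(1)$ and $H_0=H+\mathcal O(\epsilon)$. Apply a similarity to the last $s$ coordinates so that $p_1$ has orthonormal columns. This leaves $H_0,\Phi,\Psi,T',T''$ unchanged. Now $q_1=p_1^TH_0$ and $q_2$ are $\mathcal O(1)$, and (4.4) shows that $[p_2,\ -p_1]^{-1}=\mathcal O(1)$.

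The first block row on the left of (4.2) is $\mathcal O(\epsilon)$, because $C_1,C_2$ have zero leading blocks and $p_k'=\mathcal O(\epsilon)$. It follows that $R_1,R_2=\mathcal O(\epsilon)$. Consequently,
$$
E_1=E_*+\mathcal O(\delta),\qquad
E_*=\begin{bmatrix}0&L\\ L'&0\end{bmatrix},\quad L=[D-H_0,\ p_1],\quad L'=\begin{bmatrix}I\\ q_1\end{bmatrix}.
$$
Here $LL'=D$, so the spectrum of $E_*$ consists of $0$ and the numbers $\pm\sqrt\lambda$ for the eigenvalues $\lambda$ of $D$.

Let $z=\mathcal O(1)$ have distance $\rho>0$ from this spectrum. Then $|z|\ge\rho$, and the symmetry of $D$ gives $\|(D-z^2I)^{-1}\|_2\le\rho^{-2}$. We use $E_*^2=D\oplus L'L$ together with
$$
(E_*-zI)^{-1}=(E_*+zI)(E_*^2-z^2I)^{-1},\qquad
(L'L-z^2I)^{-1}=z^{-2}\big(L'(D-z^2I)^{-1}L-I\big).
$$
These identities yield $(E_*-zI)^{-1}=\mathcal O(\rho^{-4})$. Along the segment from $E_*$ to $E_1$, all eigenvalues therefore stay in the union of at most $n$ discs of radius $r=\mathcal O(\delta^{1/4})$, centered at the eigenvalues of $E_*$.

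If $\lambda=\lambda_{\min}(D)<0$, a continuous eigenvalue path leads from $\mathrm i\sqrt{|\lambda|}$ to an eigenvalue of $E_1$, which is real. Hence $\sqrt{|\lambda|}\le2nr$, proving (2). ∎

### 4.2 Perturbation of the completions

Theorem 6 gives no bound on $N$. For the matrix (3.3), the next lemma rules out unbounded approximate completions.

**Lemma 7.** *There is an absolute constant $\theta\in(0,1/2]$ with the following property. Take the data of Section 3.3 and let $\epsilon$ be small. If a real matrix $H$ of rank $s$ satisfies $H=F+N+\mathcal O(\epsilon)$ with $N$ block diagonal, then $H=H_\sigma+\mathcal O(\epsilon^\theta)$ for some orientation $\sigma$.*

*Proof.* Both $\ker H$ and $\ker H^T$ have dimension $s$. For unit vectors $u\in\ker H$ and $u'\in\ker H^T$, we have $u'^T(\Pi_cH-H\Pi_c)u=0$. Since $N$ commutes with $\Pi_c$,
$$
\psi_c(u',u)=\mathcal O(\epsilon)\qquad\text{for every class }c. \tag{4.5}
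$$
Now let $a$ be a private index and let $u,u'\in\ker H$ be unit vectors. The entry $N_{aa}$ cancels in the identity $u_a(Hu')_a-(Hu)_au'_a=0$. Therefore
$$
\psi_{\{a\}}(u,u')=\mathcal O(\epsilon). \tag{4.6}
$$
Since $F$ is symmetric, (4.6) also holds on $\ker H^T$.

*Splitting the kernels.* Pass to sheared coordinates. Let $U$ be an orthonormal basis of the transformed $\ker H$, and let $U_j$ consist of its six rows belonging to edge $j$. Identify forms with their matrices. Then (4.6) and (S1) give
$$
U_j^T\omega_*U_j=\mathcal O(\epsilon).
$$
A nondegenerate alternating form on $\mathbb R^6$ does not vanish on any four-dimensional subspace. By compactness, its restrictions to such subspaces have norms bounded away from zero. Hence the fourth largest eigenvalue of $U_jU_j^T$ is $\mathcal O(\epsilon)$.

All eigenvalues of $U_jU_j^T$ lie in $[0,1]$, and $\sum_j\operatorname{tr}(U_jU_j^T)=3e$. Thus, for every $j$, the three largest eigenvalues are $1-\mathcal O(\epsilon)$. In other words, $U_jU_j^T=\Theta_j+\mathcal O(\epsilon)$ for an orthogonal projector $\Theta_j$ of rank three. Since $UU^T$ is a projector,
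$$
\sum_{l\ne j}(U_jU_l^T)(U_jU_l^T)^T=U_jU_j^T-(U_jU_j^T)^2=\mathcal O(\epsilon).
$$
We conclude that $UU^T=\bigoplus_j\Theta_j+\mathcal O(\epsilon^{1/2})$. The same argument for $\ker H^T$ produces projectors $\Theta_j'$.

*Identifying the summands.* On the compact set of pairs of rank-three orthogonal projectors in $\mathbb R^6$, define
$$
f(\Theta,\Theta')=\|\Theta\omega_*\Theta\|_F+\sum_{a=1}^6\|\Theta'\omega_a\Theta\|_F .
$$
Take the diagonal block belonging to edge $j$ in (4.5) and (4.6). The two ports of an edge lie in different classes, so (S1) and (S2) give $f(\Theta_j,\Theta'_j)=\mathcal O(\epsilon^{1/2})$.

If $f(\Theta,\Theta')=0$, the range of $\Theta$ equals its own $\omega_*$-orthogonal complement, and hence $\Theta'=\Theta$. By Lemma 4, this range is $\mathcal N_1$ or $\mathcal N_2$.

We use the Łojasiewicz inequality [18, Corollary 2.6.7]. For a continuous semialgebraic function with nonempty zero set on a compact semialgebraic set, it bounds the distance to the zero set by a constant times a positive power of the function's absolute value. Our function $f$ does not depend on the formula, so the constant and the power are absolute. By (S3), both kernels are therefore within $\mathcal O(\epsilon^\theta)$ of the same space $\ker H_\sigma$, measured by orthogonal projectors. This remains true after undoing the shear.

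*Recovering $H$.* Write $H_\sigma=p_\sigma J_\sigma p_\sigma^T$, where $p_\sigma$ has $s$ orthonormal columns. By the closeness of the kernels, we can write $H=pJq$ with $p,q^T=p_\sigma+\mathcal O(\epsilon^\theta)$. Since $N$ commutes with $T$,
$$
[Tp,\ -p]\begin{bmatrix}J&0\\0&J\end{bmatrix}\begin{bmatrix}q\\ qT\end{bmatrix}=TH-HT=\Omega+\mathcal O(\epsilon). \tag{4.7}
$$
For $H_\sigma$, this identity holds without error. Its three square factors are then $\mathcal O(1)$, and so are their inverses, because $\Omega^{-1}=\mathcal O(1)$. Solving (4.7) for the middle factor gives $J=J_\sigma+\mathcal O(\epsilon^\theta)$, which proves the lemma. ∎

## 5 Hardness results

### 5.1 Positive definite families

For a triple $\mathcal B$ of size $4s$, let $\mathcal B\oplus0$ denote the triple of size $n=5s$ obtained by padding with zeros.

**Theorem 8** (Main theorem for PD triples)**.** *There are an absolute integer $c$ and a polynomial-time algorithm that maps each formula as in Section 3.3 to a PD triple $\mathcal B$ of size $4s$, with integer entries bounded by $cn$, such that the following hold.*

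1. *If the formula is satisfiable, then $\mathcal B$ has real partially symmetric rank at most $n$. Moreover, for every $\eta\in(0,1]$ there is a PD SDC triple $\mathcal A^\eta$ of size $n$ with*
$$
\|\mathcal A^\eta\|\le n^c,\qquad \|\mathcal A^\eta-\mathcal B\oplus0\|\le n^c\eta,\qquad \kappa(\mathcal A^\eta)\le c/\eta .
$$
2. *If the formula is unsatisfiable, then every real triple of rank at most $n$ has distance at least $n^{-c}$ from $\mathcal B$. In particular, an $n\times n$ triple with leading blocks $\mathcal B$ has distance at least $n^{-c}$ from every SDC triple.*

*Proof.* Use the data of Section 3.3 and set $M_0=I\oplus G$, $M_1=M_0C_1$ and $M_2=M_0C_2$. These matrices are symmetric. Define
$$
\mathcal B=8\,(\tau M_0+M_1,\ \ \tau M_0+M_2,\ \ \tau M_0-M_1-M_2),\qquad \tau=c_1n, \tag{5.1}
$$
where $c_1$ is a sufficiently large absolute integer. The entries of $G$ lie in $\frac18\mathbb Z$, and $G$, $G^{-1}$, $T/n$ are bounded by absolute constants. Hence $\mathcal B$ is a PD integer triple with the stated bound on its entries.

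(1) Choose an admissible $\sigma$. By Lemma 5, $H_\sigma=pp^T$, with $\|p\|_2$ bounded by an absolute constant. The SDC triple $(S_0,S_1,S_2)$ of Lemma 3 has leading blocks $M_0,M_1,M_2$.

Replace $M_k$ by $S_k$ in (5.1). For large enough $c_1$, this gives a PD SDC triple with leading blocks $\mathcal B$, which proves the rank bound. Let $\mathcal A^\eta$ be its image under congruence by $I_{4s}\oplus\eta I_s$. The first two estimates follow directly. The third holds because the members of $\mathcal A^\eta$ sum to $24\tau\,(I\oplus G\oplus\eta^2I_s)$.

(2) Suppose that a real triple of rank at most $n$ lies within a small $\epsilon$ of $\mathcal B$. Invert the linear combinations in (5.1) and multiply by $M_0^{-1}$. This gives a real triple of rank at most $n$ within $\mathcal O(\epsilon)$ of $\mathcal C$.

Let $H$ be the matrix from Theorem 6. By Lemma 7, $H=H_\sigma+\mathcal O(\epsilon^\theta)$ for some $\sigma$. Theorem 6(2), applied to $D=G+H_\sigma$, gives
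$$
\lambda_{\min}(G+H_\sigma)\ge-\mathcal O(\epsilon^{\theta/2}).
$$
No orientation is admissible, so the left side is at most $-3/40$ by Lemma 5. This is a contradiction for $\epsilon=n^{-c}$ with $c$ large enough. The last assertion follows because the leading blocks of an SDC triple of size $n$ form a triple of rank at most $n$. ∎

**Corollary 9.** *For every fixed $d\ge3$, deciding whether $d$ positive semidefinite integer matrices are ASDC is NP-hard. For tensors with three positive definite integer slices, the real rank, the real border rank, and their partially symmetric versions are NP-hard to compute.*

*Proof.* The triple $\mathcal B\oplus0$ is ASDC exactly when the formula is satisfiable. For $d>3$, repeat one of its members. Each of the four ranks of $\mathcal B$ is at most $n$ in case (1) of Theorem 8 and exceeds $n$ in case (2). ∎

**Corollary 10** (Hardness of backward stability)**.** *Fix $a\ge0$ and $0\le\alpha<\beta$. Consider an algorithm that receives a rational PD triple $\tilde{\mathcal A}$ of size $n$ and rational numbers $\epsilon\in(0,1)$, $\kappa\ge1$. Suppose that it returns a rational matrix $V$ and rational diagonal matrices $D_1,D_2,D_3$, all of size $n$, in time polynomial in the input length, $1/\epsilon$ and $\kappa$.*

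*Suppose further that the backward error (1.1) is at most $n^a\kappa^\alpha\epsilon^\beta$ whenever there is a PD SDC triple $\mathcal A$ with*
$$
\|\mathcal A\|\le1,\qquad\kappa(\mathcal A)\le\kappa,\qquad\|\tilde{\mathcal A}-\mathcal A\|\le\epsilon .
$$
*Then P = NP. If the algorithm is randomized and succeeds with probability at least $1/2$, then RP = NP.*

*Proof.* Let $\eta=n^{-b}$ for a constant integer $b$, and run the algorithm on
$$
\tilde A_k=n^{-c}(B_k\oplus\eta I_s),\qquad\epsilon=2\eta,\qquad\kappa=c/\eta .
$$
If the formula is satisfiable, the hypothesis holds with $\mathcal A=n^{-c}\mathcal A^\eta$. The backward error is then at most $2^\beta c^\alpha n^a\eta^{\beta-\alpha}$, which is smaller than $n^{-2c}$ for large $b$. If the formula is unsatisfiable, every output has backward error at least $n^{-2c}$. Evaluating the square of (1.1) in rational arithmetic therefore decides satisfiability. ∎

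Backward stability is the case $\alpha=0$, $\beta=1$. The corollary also excludes every Hölder bound that is independent of the condition number.

**Remark 11.** In exact arithmetic with an eigenvalue solver, the factor $\kappa^2$ suffices for PD triples. This follows from prewhitening and the analysis in [2], as we now explain.

Let $S=\sum_kA_k$, $\tilde S=\sum_k\tilde A_k$ and $\mu=\epsilon\|S^{-1}\|_2$. If $\mu\ge1/4$, the zero family has backward error $O(\sqrt n\,\kappa^2\epsilon)$. Otherwise, $\tilde S^{-1/2}S^{1/2}$ is within $O(\mu)$ of an orthogonal matrix. The matrices $S^{-1/2}A_kS^{-1/2}$ are commuting contractions, so the triple $\tilde S^{-1/2}\tilde A_k\tilde S^{-1/2}$ is within $O(\sqrt n\,\mu)$ of a commuting one.

By [2, Theorem 8 of the arXiv version], randomized joint diagonalization amplifies this distance by at most $O(n^{3.5})$ with probability at least $1/2$. Transforming back gives backward error $O(n^4\kappa^2\epsilon)$. Returning the better of this result and the zero family covers both cases.

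### 5.2 General tensors with three slices

The obstruction in Theorem 8 is a nonreal eigenvalue, so it says nothing about complex decompositions. These can be handled with a nonsymmetric $F$.

**Theorem 12** (Main theorem for general triples)**.** *For rational $4s\times4s\times3$ tensors, it is NP-hard to distinguish real rank at most $5s$ from complex border rank greater than $5s$. Hence rank and border rank are NP-hard for three slices over both $\mathbb R$ and $\mathbb C$.*

*Proof.* We reduce from the following problem: given four-element sets of variables, called constraints, select variables so that each constraint contains exactly two selected ones. It is NP-hard. Indeed, two-coloring of 3-uniform hypergraphs [19] reduces to it by adding a new variable to each hyperedge.

*Construction.* List every constraint twice, and number the resulting constraints $c=1,\dots,s$. Variable $j$ then occurs in an even number $2r_j>0$ of them. Call the $4s$ pairs $(j,c)$ with $j\in c$ *slots*, and use them as the coordinates of $\mathbb C^{4s}$. On the slots of variable $j$, define
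$$
\mathcal W_j=\{(f(c^2))_{c\ni j}:\ f\text{ a polynomial of degree}<r_j\}.
$$
The space $\mathcal W=\bigoplus_j\mathcal W_j$ has dimension $2s$.

Mark two variables in the first copy of each constraint and the other two in the second copy. Each variable then has exactly $r_j$ marked slots. Let $a_c,b_c\in\mathbb C^2$ collect the marked and unmarked coordinates of constraint $c$, and introduce new coordinates
$$
x_c=a_c+\zeta\begin{bmatrix}1&1\\1&2\end{bmatrix}b_c,\qquad \ell_c=b_c .
$$
For $\zeta=0$, the map $x:\mathcal W\to\mathbb C^{2s}$ is bijective by polynomial interpolation. Its determinant has degree at most $2s$ in $\zeta$, so we can find $\zeta\in\{1,\dots,2s+1\}$ for which it is still bijective. Then $\mathcal W=\{\ell=Fx\}$ for a rational matrix $F$ that is computable in polynomial time.

Let the two coordinates of $x_c$ form a class, and take $t_c=c$. To check that $\Omega$ is invertible, suppose that $\Omega x=0$. Then both $(x,Fx)$ and $(Tx,TFx)$ lie in $\mathcal W$. On the slots of variable $j$, this means that $c\,f(c^2)=\tilde f(c^2)$ at $2r_j$ points, with $\deg f,\deg\tilde f<r_j$. Both sides have degree less than $2r_j$ in $c$. One is odd and the other is even, so $f=0$. Thus $x=0$.

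All $2\times2$ minors of the map $(a_c,b_c)\mapsto x_c$ are nonzero. Hence each of the six planes spanned by two slots of a constraint has the form $\{\ell_c=-N_cx_c\}$ with rational $N_c$. Choose an integer $\gamma>\|F\|_F$ that also exceeds ten times the Frobenius norms of these six matrices. Let $\Delta$ equal $\operatorname{diag}(\gamma,2\gamma)$ on each class. Then $G$ is invertible, and each $\operatorname{diag}(\gamma,2\gamma)+N_c$ has distinct positive eigenvalues. The reduction outputs the triple $\mathcal C$.

*Solvable instances.* The sum of the $\mathcal W_j$ over the selected variables has dimension $s$. At each constraint, it is supported on two slots. Let $N$ be the direct sum of the corresponding matrices $N_c$. Then $F+N$ vanishes on an $s$-dimensional space, so it is a real completion. By Lemma 3(1), $\mathcal C$ has real rank at most $5s$.

*The converse.* Suppose that $\mathcal C$ has complex border rank at most $5s$. Theorem 6(1) gives matrices $F_i\to F$ and block diagonal $N_i$ such that $F_i+N_i$ has rank $s$. Consider the $s$-dimensional spaces
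$$
\{(x,F_ix):\ (F_i+N_i)x=0\}.
$$
On each of them, $\ell=-N_ix$. Its projection onto the four slots of any constraint therefore has dimension at most two. A convergent subsequence in the Grassmannian yields an $s$-dimensional space $\mathcal U\subseteq\mathcal W$ with the same property.

Let $\mathcal U_j\subseteq\mathcal W_j$ consist of the $j$th components of those elements of $\mathcal U$ whose earlier components vanish. The dimensions $d_j=\dim\mathcal U_j$ sum to $s$. Call a slot $(j,c)$ *active* if its coordinate does not vanish identically on $\mathcal U_j$. The active slots of a constraint give a nonsingular triangular array in the projection of $\mathcal U$. So each constraint has at most two active slots, and there are at most $2s$ in total.

On the other hand, if $d_j>0$, a $d_j$-dimensional space of polynomials of degree less than $r_j$ has at most $r_j-d_j$ common zeros. Variable $j$ then has at least $r_j+d_j\ge2d_j$ active slots, so there are at least $2s$ in total.

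Equality must hold throughout. Thus every $d_j$ is $0$ or $r_j$, and every constraint has exactly two active slots. Selecting the variables with $d_j=r_j$ solves the instance. ∎

## 6 Conclusions

Exact SDC can be reduced to two matrices [1]. We have shown that backward stable SDC becomes NP-hard as soon as there are three, even for positive definite data. The underlying correspondence with block completions also gives the NP-hardness of rank and border rank for three slices.

These are worst-case results, and the hard SDC instances are ill conditioned. They do not conflict with the good practical performance reported for RSDC and its refinement. One quantitative question is left open. For a backward error of the form $\mathrm{poly}(n)\kappa^\alpha\epsilon$ on PD triples, Corollary 10 shows that every $\alpha<1$ is NP-hard, while Remark 11 attains $\alpha=2$. We have not determined the optimal exponent.
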